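# Tight Communication Bounds for Warm-Started Decomposition of Nonconvex Problems with One Global Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nonconvex optimization problem with global variables is decomposed, each subproblem may have several local minimizers. The master objective is then set-valued, and the value obtained depends on where the subproblem solvers are started. We ask how much communication each additional local minimizer costs.

We answer the question for one global variable. We assume that the subproblem solvers are started from earlier solutions and return local minimizers no worse than their starting points. Suppose that, for every value of the target variable, the subproblems have in total at most $m\ge1$ local minimizers beyond one each. Let $L$ bound the curvature in the target from above, and let $\Delta$ bound the initial optimality gap. We give a master algorithm that finds an $\epsilon$-stationary point in an expected number of rounds of order

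$$(L\Delta/\epsilon^2)^{1-2^{-m}},$$

with a constant depending only on $m$. It applies to Inexact and Exact Penalty Decomposition with fixed parameters, and to Tammer's decomposition when the constraints do not involve the global variable.

For Inexact Penalty Decomposition and Tammer's decomposition we prove a matching lower bound, using smooth problems in two variables. Thus the logarithmic cost of a single-valued master problem rises to $\epsilon^{-1}$ with one extra minimizer, to $\epsilon^{-3/2}$ with two, and to $\epsilon^{-7/4}$ with three.

# Chapter 1. Introduction

Decomposition is attractive when the component systems of a problem can work in isolation and exchange few messages with a coordinator. In his dissertation, de Miguel [dM01] introduced Inexact Penalty Decomposition (IPD) and Exact Penalty Decomposition (EPD) for this purpose. His experiments on convex problems suggested that the communication they require is governed by the number of global variables [dM01, Section 5.3.3]. He also observed that nonconvex subproblems make the master objective set-valued, and he used warm starts to limit jumps between its branches [dM01, Sections 3.3.1 and 5.2.2].

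Together these observations raise a question. With one global variable and a single-valued objective, the master problem can be solved by bisection. How much of this efficiency survives when there are two branches, or three?

Section 1.1 makes the question precise, Section 1.2 reviews related work, and Section 1.3 states the answer.

## 1.1 Problem Statement

### 1.1.1 Three Decompositions

We consider the Optimization Problem with Global Variables (OPGV)

$$\min_{x,y_i}\ \sum_{i=1}^N F_i(x,y_i)\qquad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1{:}N,$$

with one global variable $x\in\mathbb R$. The local variables $y_i$ may have any dimension. The master chooses a *target* $z\in\mathbb R$, and the $i$th system solves a subproblem

$$\min_{u_i\in U_i}\ \Phi_i(z,u_i),$$

where $U_i$ does not depend on $z$. We write $u=(u_1,\dots,u_N)$ and $\Phi=\sum_i\Phi_i$.

**Assumption A1.** For every feasible $u$, the function $\Phi(\cdot,u)$ is differentiable and

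$$\Phi(z+d,u)\le\Phi(z,u)+\Phi_z(z,u)\,d+\tfrac L2d^2\qquad\text{for all }z,d.$$

This holds for the following decompositions, all described in [dM01, Chapter 2].

- **IPD.** Here $u_i=(x_i,y_i)$, $U_i=\{c_i\ge0\}$, and $\Phi_i=F_i(x_i,y_i)+\gamma(x_i-z)^2$. We may take $L=2N\gamma$, whatever the functions $F_i$ and $c_i$.

- **EPD.** After minimizing out the slack and elastic variables, $U_i=\{c_i>0\}$ and $\Phi_i=F_i-\mu\sum_j\log c_{ij}+\psi(z-x_i)$, where
$$\psi(d)=\min\{\gamma(s+t)-\mu\log s-\mu\log t:\ s-t=d\}.$$
The derivative $\lambda=\psi'(d)$ solves $d=\mu/(\gamma-\lambda)-\mu/(\gamma+\lambda)$. Hence $\psi''\le\gamma^2/(2\mu)$, and we may take $L=N\gamma^2/(2\mu)$.

- **Tammer's decomposition** [Tam87], when the constraints do not involve $x$. Here $u_i=y_i$ and $\Phi_i=F_i(z,y_i)$, and $L$ is an upper bound on $\sum_i\partial^2F_i/\partial x^2$.

The parameters $\gamma$ and $\mu$ are fixed throughout.

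### 1.1.2 Warm Starts and Surplus Minimizers

Following [dM01], we call $s=(z,u)$ a *semi-local minimizer* if each $u_i$ is a local minimizer of the $i$th subproblem at $z$. For brevity we say that $s$ is a *point over* $z$. It has target $z(s)=z$, value $v(s)=\Phi(z,u)$, and slope $g(s)=\Phi_z(z,u)$.

The slope is the master problem gradient. For IPD it equals $2\gamma\sum_i(z-x_i)$. A point is *$\epsilon$-stationary* if $|g(s)|\le\epsilon$.

The master does not manipulate local variables. In one *round* it announces a target $z'$ and names a previously obtained point $s=(z,u)$. Each system then solves its subproblem at $z'$, starting from $u_i$. We call this *solving at $z'$ from $s$*.

**Assumption A2.** The $i$th solver returns a local minimizer $u_i'$ with $\Phi_i(z',u_i')\le\Phi_i(z',u_i)$.

**Assumption A3.** For every $z$, the numbers $\nu_i(z)$ of local minimizers of the subproblems satisfy
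$$\sum_{i=1}^N(\nu_i(z)-1)\le m.$$

**Assumption A4.** An initial point is given whose value exceeds $\inf\Phi$ by at most $\Delta$.

We call $m$ the *surplus*, and we put $\kappa=L\Delta/\epsilon^2$. No nondegeneracy is assumed. Branches of minimizers may begin and end anywhere, and their total number is not restricted.

## 1.2 State of the Art

### 1.2.1 Nonconvex Decomposition

Local convergence has been studied by Tammer [Tam87], de Miguel [dM01], DeMiguel and Murray [DM06], and DeMiguel and Nogales [DN08]. These analyses follow one nondegenerate branch of subproblem minimizers.

The closest setting to ours is that of Lou, Luo, Wächter, and Wei [LLWW25]. They treat a set-valued master objective and use warm starts to prove asymptotic convergence under nondegeneracy assumptions. Jiang, He, Hong, and Zhang [JHHZ26] show that nondegeneracy at every parameter value cannot in general be obtained by a small perturbation, and that branches may end where it fails.

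Under A1, A2 and A4, the step $z'=z-g/L$ lowers the value by at least $g^2/(2L)$. Therefore $O(\kappa)$ rounds always suffice. We know of no better upper bound for any $m\ge1$, and of no polynomial lower bound for a fixed $m$.

### 1.2.2 Stationary Points in Low Dimension

For single-valued functions with Lipschitz gradient, the order $\kappa$ is optimal in high dimension [CDHS20]. Vavasis [Vav93] and Bubeck and Mikulincer [BM20] showed how to do better in low dimension by trapping a descent path between high values.

The optimal number of evaluations is of order $\log\kappa$ on the line [CBS23] and $\kappa^{1/2}$ in the plane [HZ23]. Ou, Paudice, and Wang [OPW26] show that it reaches $\kappa$, up to logarithms, in dimension six.

Trapping relies on the fact that a point with a high value cannot be crossed by a descent path. For a set-valued objective this is false, because the path may pass underneath on another branch.

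## 1.3 Main Contributions

**Theorem 1.1** *For each $m\ge1$ there is a constant $C_m$ with the following property. Suppose that there is one global variable, that A1–A4 hold, and that $\kappa\ge1$. Given $L$, $\Delta$, $\epsilon$ and $m$, the algorithm of Chapter 2 always finds an $\epsilon$-stationary point, and its expected number of rounds is at most*
$$C_m\,\kappa^{1-2^{-m}}.$$
*For $m=1$ the algorithm is deterministic.*

Call a solver *continuous* if its answer is joined to its starting point by a continuous path along which the subproblem objective does not increase.

**Theorem 1.2** *For each $m\ge1$ there is a constant $c_m>0$ with the following property. Let $\kappa\ge8^{1+2^m}$, and consider either Tammer's decomposition or IPD with $\gamma=L/2$. There are an OPGV, an initial point, and a continuous solver satisfying A1–A4 for which every master algorithm using the warm-started rounds of Section 1.1.2 needs more than*
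$$c_m\,\kappa^{1-2^{-m}}$$
*rounds to obtain an $\epsilon$-stationary point. The OPGV is unconstrained and has one system, one global variable, one local variable, and a $C^3$ objective. For Tammer's decomposition the bound holds with every continuous solver.*

Thus, for fixed $m$, the optimal number of rounds is determined up to a constant factor. The number of systems and the number of local variables enter only through $L$, $\Delta$ and $m$. A single surplus minimizer produces the same exponent as a second variable does in the single-valued problem.

The lower bound holds even if the master knows the problem and may announce any number of targets in each round.

Our proofs use several existing ideas. Sampling before descending is due to Aldous [Ald83]. Comparing points by value plus a multiple of distance goes back to Ekeland [Eke74] and is used algorithmically in [HZ23]. The lower bound uses Schoenberg's variation-diminishing theorem [dB01] and an inversion of the Moreau envelope of the kind found in [LL86].

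## 1.4 Overview of Remaining Chapters

Chapter 2 states the algorithm, and Chapter 3 proves Theorem 1.1. Chapter 4 constructs the problems that prove Theorem 1.2. Chapter 5 discusses what remains open.

# Chapter 2. A Master Algorithm

The algorithm exploits high branches. Suppose one branch lies at height $t$ above the current point. A warm start over a distance of order $\sqrt t$ cannot reach that branch, so within this distance the surplus is effectively smaller by one. This suggests that a decrease of $h$ with surplus $j$ costs about $\sqrt h$ decreases of $\sqrt h$ with surplus $j-1$. The resulting exponents

$$e_j=1-2^{-j}$$

satisfy $e_j=(1+e_{j-1})/2$.

The difficulty is that the high branch may be absent at targets we have not examined. At the lowest level we examine a grid in advance. At higher levels we use random samples to ensure that there are few such targets.

## 2.1 Elementary Steps

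Measure $z$ from the initial target in units of $\epsilon/L$, and measure $\Phi$ in units of $\epsilon^2/(2L)$. Then $L=\epsilon=2$, and the initial gap is at most $2\kappa$. We use only integer targets. By A1 and A2, solving at $z(s)+d$ from $s$ gives a point $s'$ with

$$v(s')\le v(s)+g(s)d+d^2.\tag{2.1}$$

**The whole algorithm stops as soon as it has any point with $|g|\le2$.** We may therefore assume $|g|>2$ in what follows.

The algorithm keeps a *current point*, with target $z$, value $v$, and slope $g$. A *step of length $d$* solves at $z-d\operatorname{sign}g$ from the current point and moves to the result. By (2.1),

$$|g|\ge d+1\quad\Longrightarrow\quad\text{a step of length $d$ lowers the value by at least }d.\tag{2.2}$$

In particular, a *unit step* always lowers the value by at least one.

## 2.2 Algorithm Statement

Let $\Lambda=(m+1)!$ and $R_j=2^{j+2}$. Each procedure below aims to lower the value by a given amount $h\ge1$. The current point at the start of a call is the *base* of that call, with target $z_0$, value $v_0$, and slope $g_0$. These quantities, like $\Psi$ and $\Psi^*$, are local to the call.

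**Algorithm GRID$(h,\alpha)$**, where $0<\alpha\le1/2$.

**Step 0 (Easy cases)** Set $\rho:=\lfloor\frac1{12}\sqrt{\alpha h/\Lambda}\rfloor$. If $\rho=0$, take $\lceil h\rceil$ unit steps and return. If $|g_0|\ge\lceil h\rceil+1$, take a step of length $\lceil h\rceil$ and return.

**Step 1 (Survey)** Solve from the base at every target of the grid $z_0+\rho\mathbb Z$ within $3h$ of $z_0$. Define
$$\Psi(s)=v(s)+(1-\alpha)|z(s)-z_0|.$$
Let $\Psi^*$ be the least value of $\Psi$ among the results and the base. Move to a point attaining it, staying at the base in case of a tie.

**Step 2 (Descend below the survey)** If $v>v_0-h$, call GRID$(h/4,\alpha/2)$.

**Step 3 (Follow the grid)** While $v>v_0-h$, perform the following *pass*.

> Let $z^-<z<z^+$ be the nearest grid targets on either side of $z$. Solve at them from the current point, beginning with the one in the direction $-\operatorname{sign}g$. As soon as a result over $z^\pm$ has value at most $v-|z^\pm-z|$, move to it and end the pass.
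>
> If neither result qualifies, take unit steps until the current target is $z^-$ or $z^+$. We call this a *crawl*.

**Algorithm DESCEND$(j,h)$.** For $j=1$ this is GRID$(h,1/2)$. For $j\ge2$ it is as follows.

**Step 0 (Easy case)** If $|g_0|\ge\lceil h\rceil+1$, take a step of length $\lceil h\rceil$ and return.

**Step 1 (Survey)** Let $W$ be the set of integers within $2^{j+1}h$ of $z_0$. Draw $\lceil\sqrt h\rceil$ targets from $W$, uniformly and independently, and solve at each from the base. Define
$$\Psi(s)=v(s)+2^{-j}|z(s)-z_0|.$$
Define $\Psi^*$ and move as in Step 1 of GRID.

**Step 2 (Recursion)** While $v>v_0-h$, do the following.

> Set $t:=\Psi^*-\Psi(\text{current point})$ and $q:=\sqrt{t/\Lambda}\,/(2R_{j-1})$. If $q<1$, take a unit step. Otherwise call DESCEND$(j-1,q)$.

The master algorithm is the single call DESCEND$(m,3\kappa)$.

# Chapter 3. Convergence Analysis

We first bound the progress made by each call. We then show that the surplus limits the number of well-separated values over a target, and we use this limit to count the rounds. Constants in $O(\cdot)$ depend only on $m$.

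## 3.1 Progress

**Lemma 3.1** *Let $\theta=1-\alpha$ for GRID$(h,\alpha)$ and $\theta=2^{-j}$ for DESCEND$(j,h)$.*

1. *If the call returns, then $v\le v_0-\max\{h,\theta|z-z_0|\}$.*
2. *Each pass of GRID starts at a point $s$ with $|z(s)-z_0|<2h$ and $\Psi(s)\le\Psi^*-\alpha h/8$.*
3. *Each iteration of Step 2 of DESCEND starts with $|z-z_0|<2^jh$ and $0\le t<h$. A unit step increases $t$ by at least $1/2$, and a completed inner call increases it by at least $q/2$.*

**Proof:** The nesting of calls is finite, because $j$ decreases in DESCEND and $\alpha h$ is divided by eight in GRID. We use induction on the nesting. A return in Step 0 satisfies part 1 by (2.2). Otherwise the survey leaves $\Psi=\Psi^*\le v_0$.

In GRID, the inner call lowers the value by some $\delta\ge h/4$ and moves the target by at most $\delta/(1-\alpha/2)$. It therefore lowers $\Psi$ by at least
$$\delta\Bigl(1-\frac{1-\alpha}{1-\alpha/2}\Bigr)\ge\frac{\alpha h}8.$$
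A pass lowers the value by at least the distance moved, so it does not increase $\Psi$.

In DESCEND, an inner call lowers the value by some $\delta\ge q$ and moves the target by at most $2^{j-1}\delta$. It lowers $\Psi$ by at least $q/2$. A unit step lowers $\Psi$ by at least $1/2$.

Hence $\Psi\le\Psi^*\le v_0$ whenever a loop condition is tested. At those times $\theta|z-z_0|\le v_0-v$ and $0\le\Psi^*-\Psi\le v_0-v$. The loop continues exactly when $v_0-v<h$, which gives the remaining claims. ■

By A3 there are at most $\prod_i\nu_i(z)\le2^m$ points over any target. Every move strictly lowers the value, so the current point visits each target at most $2^m$ times in the entire run. Fewer than $2\rho$ integers lie strictly between $z^-$ and $z^+$. Therefore

$$\text{a crawl takes at most }2^{m+1}\rho\text{ rounds.}\tag{3.1}$$

## 3.2 Ladders

**Definition 3.2** A *ladder of height $n$* is a sequence of $n+1$ points over one target whose values $w_0<w_1<\dots<w_n$ satisfy
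$$w_{k+1}-w_0>\Lambda(w_k-w_0),\qquad 1\le k<n.$$
It is *$\sigma$-close* to a point $s$ if its target is within $\sigma$ of $z(s)$ and all its values are within $\sigma^2$ of $v(s)$.

**Lemma 3.3** *There is no ladder of height $m+1$.*

**Proof:** Suppose there is one. In each subproblem take as reference the minimizer used by the lowest point of the ladder. For every other local minimizer, record the difference between its objective value and that of the reference. By A3 these differences, padded with zeros, form a vector $V\in\mathbb R^m$. Then $w_k-w_0=b_k^TV$ with $b_k\in\{0,1\}^m$.

Let $n\le m+1$ be the first index for which $b_n$ lies in the span of $b_1,\dots,b_{n-1}$. Since $b_1\ne0$, we have $n\ge2$. By Cramer's rule, $b_n=\sum_{k<n}a_kb_k$, where each $a_k$ is a ratio of determinants of $0$–$1$ matrices of order at most $m$. Thus $|a_k|\le m!$ and
$$w_n-w_0\le m\cdot m!\,(w_{n-1}-w_0)\le\Lambda(w_{n-1}-w_0),$$
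a contradiction. ■

**Lemma 3.4** *Let $\Psi$ be the function defined in any survey, and let $\sigma\ge1$. Suppose a ladder is $\sigma$-close to $s$. If a point $s'$ over the target of the ladder satisfies $\Psi(s')\ge\Psi(s)+4\Lambda\sigma^2$, then appending $s'$ gives a ladder.*

**Proof:** We have $v(s')\ge v(s)+4\Lambda\sigma^2-\sigma$ and $w_0\le v(s)+\sigma^2$. Since $\Lambda\ge2$,
$$v(s')-w_0\ge(4\Lambda-2)\sigma^2>2\Lambda\sigma^2\ge\Lambda(w_n-w_0).\qquad■$$

A crawl that lowers the value by more than $4\rho^2$ is paid for by its progress. The other crawls produce ladders.

**Definition 3.5** A completed crawl that lowers the value by at most $4\rho^2$ is a *breach*. We say that it occurs at the target where it ends.

**Lemma 3.6** *If a breach occurs at $z'$ during GRID$(h,\alpha)$, possibly in a nested call, then there is a ladder of height two over $z'$ that is $8h$-close to the base.*

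**Proof:** Suppose first that the breach belongs to Step 3 of this call. Let the pass start at $s$, with target $z$ and value $v$.

The first solve of the pass failed its test. By (2.2), $|g(s)|<\rho+1\le2\rho$. By (2.1), the point obtained over $z'$ before the crawl has a value $w_1$ with
$$v-|z'-z|<w_1\le v+3\rho^2.$$
The crawl ends over $z'$ with a value $w_0$ satisfying
$$v-4\rho^2\le w_0\le v-|z'-z|.$$
These two points form a ladder of height one that is $2\rho$-close to $s$.

By Lemma 3.1, $|z'-z_0|<2h+\rho\le3h$, so $z'$ was surveyed. The survey point $s'$ satisfies
$$\Psi(s')\ge\Psi^*\ge\Psi(s)+\alpha h/8\ge\Psi(s)+4\Lambda(2\rho)^2.$$
Lemma 3.4 gives a ladder of height two. Step 0 ensures $|g_0|\le3h$, so $v(s')\le v_0+18h^2$ by (2.1). Also $w_0\ge v_0-h-4\rho^2\ge v_0-2h$. The ladder is therefore $8h$-close to the base.

If the breach occurs during the call in Step 2, induction gives a ladder that is $2h$-close to the base of that call. That base differs from ours by at most $2h$ in target and $h$ in value, and the conclusion follows. ■

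We now extend the ladder through the higher levels. For a call DESCEND$(j,h)$ with $j\ge2$ that reaches Step 1, define
$$H(z)=\max\{\Psi(s):\ s\text{ is over }z,\ v(s)\le v_0+(R_jh)^2\},\qquad z\in W.$$
Since $|g_0|\le3h$, inequality (2.1) shows that any result of solving at $z\in W$ from the base belongs to this set. In particular, the set is not empty.

**Definition 3.7** A target $z\in W$ is a *hole* of the call if $H(z)<H(z')$ for every sampled target $z'$.

**Lemma 3.8** *Conditionally on the history before the call, the expected number of holes is $O(\sqrt h)$. Over every $z\in W$ that is not a hole there is a point $s'$ with $\Psi(s')\ge\Psi^*$ and $v(s')\le v_0+(R_jh)^2$.*

**Proof:** The function $H$ is determined before sampling. Draw one additional uniform target. By symmetry, its $H$-value is strictly below those of all $\lceil\sqrt h\rceil$ samples with probability at most $1/(\lceil\sqrt h\rceil+1)$. Multiplying by $|W|=O(h)$ gives the first claim. The second holds because $H(z')\ge\Psi^*$ at every sampled target. ■

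**Proposition 3.9** *Every breach occurs at a hole of some enclosing call DESCEND$(j,\cdot)$ with $j\ge2$. In particular, there are no breaches when $m=1$.*

**Proof:** Suppose a breach occurs at a target $z'$ that is not such a hole. We claim that, for each enclosing call DESCEND$(j,h)$, there is a ladder of height $j+1$ over $z'$ that is $R_jh$-close to its base. For $j=1$ this is Lemma 3.6.

Let $j\ge2$, and let $s$ be the base of the inner call DESCEND$(j-1,q)$ containing the breach. By induction there is a ladder of height $j$ that is $\sigma$-close to $s$, where $\sigma=R_{j-1}q\ge1$. The definition of $q$ gives
$$4\Lambda\sigma^2=\Psi^*-\Psi(s)<h.$$
Thus $|z'-z_0|\le2^jh+\sigma\le2^{j+1}h$, and $z'\in W$. Lemmas 3.8 and 3.4 extend the ladder by one point. Its values lie between $v_0-2h$ and $v_0+(R_jh)^2$, which proves the claim.

For $j=m$ the claim contradicts Lemma 3.3. ■

## 3.3 Number of Rounds

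Call a round *ordinary* unless it belongs to a breach or to a crawl interrupted by the termination of the algorithm.

**Lemma 3.10** *GRID$(h,\alpha)$, together with its nested calls, uses $O(\sqrt{h/\alpha})$ ordinary rounds.*

**Proof:** If $\rho=0$, then $h<144\Lambda/\alpha$, so $\lceil h\rceil=O(\sqrt{h/\alpha})$.

Let $\rho\ge1$. The survey takes at most $6h/\rho+1$ rounds. Each completed pass after the first starts on the grid and lowers the value by at least $\rho$. Hence there are at most $h/\rho+2$ passes, each using at most two rounds before its crawl.

At most $h/(4\rho^2)+1$ completed crawls are not breaches. By (3.1) and $\rho^2\le h$, they take $O(h/\rho)$ rounds. The call itself therefore uses $O(h/\rho)=O(\sqrt{h/\alpha})$ ordinary rounds.

In the nested call the quantity $\sqrt{h/\alpha}$ is smaller by a factor $\sqrt2$. Summing the geometric series completes the proof. ■

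**Proof of Theorem 1.1:** Every crawl is finite, and every completed loop iteration lowers the value by at least one, so the algorithm terminates. The top call cannot return, because it would lower the value by $3\kappa>2\kappa$. The algorithm therefore stops at an $\epsilon$-stationary point.

Within a call DESCEND$(j,h)$ with $j\ge2$, every call of GRID has first argument at most $\sqrt h$, and hence $\rho\le h^{1/4}$. At most $2^m$ breaches occur at any one target. Assign to the call a *charge* of $2^{2m+1}h^{1/4}$ for each of its holes. By (3.1) and Proposition 3.9, the charges together cover all rounds spent in breaches.

Define the *cost* of a call as its ordinary rounds plus its charge, including those of all nested calls. We show that, conditionally on the preceding history, DESCEND$(j,h)$ has expected cost $O(h^{e_j})$. For $j=1$ this is Lemma 3.10.

Let $j\ge2$. The survey takes $\lceil\sqrt h\rceil$ rounds. The expected charge of the call is $O(h^{3/4})$ by Lemma 3.8, and $3/4\le e_j$. Unit steps occur in Step 2 only while $t<4\Lambda R_{j-1}^2$, so by Lemma 3.1 there are $O(1)$ of them.

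Now consider the inner calls that start with $t\in[\tau,2\tau)$, where $\tau<h$ is one of $1,2,4,\dots$. Each has $q$ of order $\sqrt\tau$ and, if completed, increases $t$ by at least $q/2$. There are thus $O(\sqrt\tau)$ such calls. On every run,
$$\sum_{\text{inner calls}}q^{e_{j-1}}=O\Bigl(\sum_\tau\tau^{(1+e_{j-1})/2}\Bigr)=O(h^{e_j}).$$
Applying the induction hypothesis conditionally at the start of each inner call proves the claim.

Finally, at most one crawl is interrupted, and it takes $O(\sqrt\kappa)$ rounds by (3.1). The expected total is $O(\kappa^{e_m})$. ■

**Remark 3.11** *The proof allows the solvers to choose adversarially among the answers permitted by A2, using the whole history. Holes are defined by the problem, the base, and the samples, without reference to the survey answers.*

# Chapter 4. A Worst-Case Problem Set

We construct a function $f(z,y)$ with a long valley descending along $y=z$. The wall of the valley is cut by plateaus that slope backward in $y$. A warm start with a long step in $z$ lands on a plateau and returns to an earlier position. Each plateau creates a local minimizer, so we arrange the plateaus in $m$ levels in such a way that each level removes the distant minimizers created by the level below.

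Section 4.1 defines the wall for integer $y$, and Section 4.2 makes it smooth. Section 4.3 locates the minimizers, and Section 4.4 proves Theorem 1.2.

## 4.1 A Discrete Problem

Let $r$ be a positive multiple of 8, and put
$$\ell_j=r^{2^j}\quad(j=0{:}m),\qquad T=\ell_m.$$

A *block* of level $j\ge1$ with *start* $a$ is the set $\{a,a+1,\dots,a+\ell_j\}$. There is one block of level $m$, with start $0$. For $j\ge2$, a block of level $j$ with start $a$ has as *children* the blocks of level $j-1$ with starts
$$a+4n\ell_{j-1},\qquad 0\le n<\ell_{j-1}/8.$$
The children lie in the first half of their parent. Distinct blocks of level $j$ have starts at least $4\ell_j$ apart, and all starts are multiples of four.

A block of level one with start $a$ contains the *gates*
$$[a+4nr,\ a+4(n+1)r],\qquad0\le n<r/8.$$
These also lie in its first half. The gates have disjoint interiors and are contained in $[0,T]$. Their number is
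$$K=\prod_{j=0}^{m-1}\frac{\ell_j}8=8^{-m}r^{2^m-1}.\tag{4.1}$$

Writing $w_+=\max\{w,0\}$, define
$$p_j(w)=\begin{cases}w^2,&w\le3,\\ 6w-9+(w-3-\ell_j)_+^2,&w\ge3.\end{cases}$$
Then $p_j\ge0$, the function $p_j(w)-w^2$ is concave and Lipschitz, and $p_j'\ge6$ on $[3,\infty)$. The *cap* of a block $B$ of level $j$ with start $a$ is
$$Q_B(z,k)=100+p_j(z-a)+(k-a),\qquad k\in B.$$
For each integer $k$, let
$$G_k(z)=\min\Bigl\{(z-k)^2,\ \min_{B\ni k}Q_B(z,k)\Bigr\}.$$
We call $(z-k)^2$ the *parabola*. A term is *active at $k$* if it attains the minimum.

**Lemma 4.1** *Fix $z\in\mathbb R$.*

1. *If the cap of $B$ is active at $k$ and $k$ is not the start of $B$, then $G_{k-1}(z)\le G_k(z)-1$.*
2. *If a cap of level $j$ is active at its start $a$, then $z-a>3$. If $j<m$, then also $z-a<3+3\ell_j$.*
3. *If $k$ lies in the first half of a block of level one and $z\ge k+3r$, then the parabola is not active at $k$.*

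**Proof:** Part 1 holds because $Q_B(z,k-1)=Q_B(z,k)-1$.

For part 2, if $z-a\le3$, the cap exceeds the parabola at $a$ by 100. Now let $j<m$ and $\ell=\ell_j$. The parent $B'$ has start $a-\delta$ with $0\le\delta\le\ell^2/2$. If $z-a=3+\ell+w$ with $w\ge2\ell$, then
$$\begin{aligned}Q_B(z,a)-Q_{B'}(z,a)&=w^2-7\delta-(w+\ell+\delta-\ell^2)_+^2\\&\ge w^2-\tfrac72\ell^2-(w-2\ell)^2\ \ge\ \tfrac12\ell^2.\end{aligned}$$
Thus the cap of $B$ is not active.

For part 3, let $B$ be the block and $w=z-k\ge3r$. Since $k-a\le r^2/2$ and $r\ge8$,
$$Q_B(z,k)\le100+6w+\tfrac72r^2+(w-3r)^2.$$
Consequently $w^2-Q_B(z,k)\ge\frac{11}2r^2-18r-100>0$. ■

## 4.2 A Smooth Problem

Each function $G_k(z)-z^2$ is concave and Lipschitz, and all but finitely many are affine. Convolve them with a common smooth, even probability density supported in $[-1/2,1/2]$, and add $z^2$ back. If the support is small enough, the resulting functions $\varphi_k$ satisfy
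$$|\varphi_k-G_k|\le\tfrac1{10},\qquad\varphi_k''\le2.\tag{4.2}$$
If $G_k$ equals the parabola on $[z-\frac12,z+\frac12]$, then $\varphi_k(z)=(z-k)^2$.

Let $E$ be a smooth function with $E'=-3$ on $(-\infty,T]$, with $0\le E''\le2$ everywhere, and with $E''=2$ on $[T+1,\infty)$. Its minimizer lies in $(T+1,T+3)$. Using the B-splines $\beta_4$ and $\beta_3$ of Appendix A, define
$$f(z,y)=E(z)+\sum_{k\in\mathbb Z}\varphi_k(z)\,\beta_4(y-k).$$
Then $f$ is $C^3$, $f_{zz}\le4$, and
$$f_y(z,y)=\sum_kD_k(z)\,\beta_3(y-k-\tfrac12),\qquad D_k=\varphi_{k+1}-\varphi_k.\tag{4.3}$$

## 4.3 Minimizers

**Proposition 4.2** *The function $f$ has the following properties.*

1. *If $|z-y|\le7$, then $f(z,y)=E(z)+(z-y)^2+5/12$.*
2. *If $z-y\ge6$, then $f_z(z,y)\ge3$.*
3. *If $y>z$, then $f_y(z,y)>0$.*
4. *$f(0,0)-\inf f\le4T$.*

**Proof:** Only indices with $|k-y|<5/2$ contribute to $f$, and $\varphi_k(z)$ involves only arguments $z'$ with $|z'-z|\le1/2$.

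In part 1 these satisfy $(z'-k)^2<100$, so only the parabola is active. The formula follows from (A.1).

In part 2 they satisfy $z'-k>3$. There the parabola and every cap at $k$ have derivative at least 6. Hence $\varphi_k'(z)\ge6$ and $f_z\ge6+E'\ge3$.

For part 3 we may assume $y\ge z+6$, by part 1. Every index contributing to (4.3) then satisfies $k>z$. If the parabola is active at $k+1$, then $G_k\le(z-k)^2\le G_{k+1}-1$. If a cap is active there, then $k+1$ is not its start by Lemma 4.1(2), and the same inequality follows from Lemma 4.1(1). Thus $D_k>0$ by (4.2).

For part 4, if $|z-y|\ge6$, every contributing $G_k$ is at least 9. Together with part 1 this gives $\inf f=\min E+5/12$. The gap is therefore at most $3(T+3)\le4T$. ■

Parts 1–3 give the following.

**Corollary 4.3** *If $f_y(z,y)=0$ and $|f_z(z,y)|\le2$, then $y=z>T$.*

**Proposition 4.4** *For every $z$, the function $f(z,\cdot)$ is coercive, has isolated critical points, and has at most $m+1$ local minimizers.*

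**Proof:** For large $|k|$ we have $\varphi_k=(z-k)^2$, which gives coercivity.

Call $k$ a *dip* if $\varphi_k(z)\le\min\{\varphi_{k-1}(z),\varphi_{k+1}(z)\}$. At a dip, $G_k\le G_{k\pm1}+1/5$ by (4.2). There are two cases.

- *A cap is active at $k$.* By Lemma 4.1(1), $k$ is its start. By Lemma 4.1(2) and the spacing of the starts, there is at most one such dip for each level. These dips are multiples of four and are smaller than $z-3$.
- *The parabola is active at $k$.* Then $(z-k)^2\le(z-k\pm1)^2+1/5$, so $|z-k|\le3/5$. There are at most two such dips, and if there are two they are adjacent.

The dips thus form at most $m+1$ maximal runs of consecutive integers, each of length at most two.

Each change from negative to positive in the sequence $(D_k)$, ignoring zeros, determines a different run. The sequence begins negative and ends positive, so it has at most $2m+1$ sign changes. It does not contain four consecutive zeros, since these would give three consecutive dips.

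By Theorem A.1, the piecewise polynomial $f_y(z,\cdot)$ vanishes on no interval and changes sign at most $2m+1$ times. Its zeros are therefore isolated. The local minimizers are exactly its changes from negative to positive, and there are at most $m+1$ of these. ■

## 4.4 The Lower Bound

### 4.4.1 Tammer's Decomposition

**Lemma 4.5** *Let $[b,b+4r]$ be a gate. For every $z$, a continuous solver for $f(z,\cdot)$ started at $y_0\le b$ returns $y<b+4r$.*

**Proof:** It suffices to find $y^*\in(b,b+4r)$ with $f_y(z,y^*)>0$, because a path of nonincreasing values cannot cross $y^*$ from left to right.

If $z<b+4r$, such a $y^*$ exists by Proposition 4.2(3).

Otherwise take $y^*=b+5/2$. The indices contributing to (4.3) are $k=b+1,b+2,b+3$. For each of them $z\ge k+1+3r$, so by Lemma 4.1(3) a cap is active at $k+1$. Every block containing $k+1$ has its start at or before $b$. Lemma 4.1(1) and (4.2) now give $D_k>0$. ■

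Consider the OPGV with $N=1$ and objective $f(x,y)$. Tammer's decomposition has $\Phi=f$. With initial point $(0,0)$, Assumptions A1, A3 and A4 hold for $L=8$ and $\Delta=4T$. A continuous solver exists by Proposition 4.4: it moves downhill to the first local minimizer.

Order the gates from left to right. By Lemma 4.5 and induction, after $n\le K$ rounds no known point has $y$ beyond the right end of the $n$th gate. This is true whichever targets are used, and however many are used in each round. By Corollary 4.3, more than $K$ rounds are needed to obtain a point with $|g|\le2$.

### 4.4.2 Inexact Penalty Decomposition

**Lemma 4.6** *There are a $C^3$ function $F$ and a $C^2$ function $X$ such that, for all $z$ and $y$, the function*
$$\Phi(z,x,y)=F(x,y)+4(x-z)^2$$
*is strictly decreasing in $x$ for $x<X(z,y)$ and strictly increasing for $x>X(z,y)$. At $x=X(z,y)$ we have $\Phi=f(z,y)$ and $\Phi_z=f_z(z,y)$.*

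**Proof:** Let $X(z,y)=z-f_z(z,y)/8$. Since $X_z\ge1/2$, the equation $x=X(z,y)$ has a unique solution $z=Z(x,y)$, which is $C^2$ and increasing in $x$. Define
$$F(x,y)=f(Z,y)-4(x-Z)^2.$$
Using $f_z(Z,y)=8(Z-x)$, we find $F_x=8(Z-x)$ and $F_y=f_y(Z,y)$. Thus $F$ is $C^3$.

Moreover, $\Phi_x=8(Z(x,y)-z)$ has the sign of $x-X(z,y)$. At $x=X(z,y)$ we have $Z=z$, so $\Phi=f(z,y)$ and $\Phi_z=8(z-x)=f_z(z,y)$. ■

Apply IPD with $\gamma=4$ to the OPGV with objective $F$. By Lemma 4.6 and the continuity of $X$, the local minimizers of the subproblem are exactly the pairs $(X(z,y),y)$ for which $y$ is a local minimizer of $f(z,\cdot)$. Values and slopes agree with those of $f$, and $\inf\Phi=\inf f$.

Let the solver first minimize over $x$ and then move downhill along the curve $x=X(z,y)$ to the first local minimizer. This solver is continuous and produces the same values of $y$ as the solver of Section 4.4.1. Again more than $K$ rounds are needed.

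### 4.4.3 Scaling

**Proof of Theorem 1.2:** Let $r$ be the largest multiple of 8 with $8r^{2^m}\le\kappa$. The hypothesis on $\kappa$ ensures $r\ge8$, and hence $r\ge\frac12(\kappa/8)^{2^{-m}}$.

In either construction, stretch $x$ and $z$ by the factor $4\epsilon/L$, and multiply the objective by $2\epsilon^2/L$. The curvature bound 8 becomes $L$, the penalty parameter 4 becomes $L/2$, and the slope 2 becomes $\epsilon$. The initial gap is at most $8T\epsilon^2/L\le\Delta$. By (4.1), the number of rounds exceeds
$$K=8^{-m}r^{2^m-1}\ge c_m\,\kappa^{1-2^{-m}}.\qquad■$$

**Remark 4.7** *Take $r=8$ and $\kappa=8^{1+2^m}$. Then $K=\kappa/8^{m+2}\ge\kappa/(64\log_8^3\kappa)$. Along this sequence, a surplus of order $\log\log\kappa$ already makes the elementary $O(\kappa)$ method optimal up to logarithmic factors.*

# Chapter 5. Conclusions and Future Research

## 5.1 Communication

For warm-started decomposition with one global variable, the surplus determines the worst-case exponent. Each additional local minimizer halves the distance between the optimal exponent of $\kappa$ and the exponent of the gradient method.

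The lower bound concerns the model of Section 1.1. It does not restrict methods that vary the penalty parameter, build new starting points from the local variables, or search the subproblems globally. For EPD we have proved only the upper bound. Our constants deteriorate rapidly with $m$, and we make no claim about practical performance.

## 5.2 Open Questions

Our algorithm uses randomization when $m\ge2$, and we do not know whether a deterministic one can attain the same exponent. Our worst-case problems place the whole surplus in one system, so smaller exponents may be possible when it is spread over several. Finally, the exponent for two or more global variables and $m\ge1$ remains to be determined.

# Appendix A. B-Splines

Let $\beta_n$ be the convolution of $n+1$ copies of the indicator function of $[-1/2,1/2]$. It is a piecewise polynomial of class $C^{n-1}$, positive for $|y|<(n+1)/2$ and zero elsewhere. We use the following standard facts; see [dB01, Chapters IX–XI]. First,
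$$\beta_4'(y)=\beta_3(y+\tfrac12)-\beta_3(y-\tfrac12).$$
Second, for all $y$ and $z$,
$$\sum_k\beta_4(y-k)=1,\qquad\sum_k(z-k)^2\beta_4(y-k)=(z-y)^2+\tfrac5{12}.\tag{A.1}$$

**Theorem A.1 (Variation diminution and local independence)** *The function $\sum_kd_k\beta_3(y-k)$ has no more sign changes than the sequence $(d_k)$, zeros being ignored. If it vanishes on an open interval, then four consecutive coefficients vanish.*
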